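# The Best Right-Hand Side for the Orthant Search in Linear Interval Systems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Jansson's graph search proves the regularity of an $n\times n$ interval matrix $[A]$ by visiting every orthant met by the solution set of $[A]x=b$. Any right-hand side $b$ may be used. We ask how much the best choice can save in the worst case, in terms of the radius of regularity $r$, the factor by which the radii must be enlarged to reach a singular matrix. There is a threshold at $r$ of order $n/\log n$. For every $\kappa>1$ with $\kappa=o(n/\log n)$, there are sparse interval matrices with $r\geqslant\kappa$ for which every right-hand side gives $2^{n-o(n)}$ orthants. If $r\geqslant1000\,n/\log n$ and $n$ is sufficiently large, then some right-hand side gives at most $2^{n^{11/12}}$ orthants. In that range, for rational data and in exact arithmetic, a randomized version of the search proves regularity with an expected number of linear programs that is subexponential in $n$ and polynomial in the length of the data.

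## 1. INTRODUCTION

The solution set of a linear interval system meets each orthant in a convex polyhedron. Jansson [5] proved that one bounded connected component of this set already forces the interval matrix to be regular. His algorithm GRAPH SEARCH explores a component orthant by orthant and solves $2n$ linear programs in each. For a regular matrix, its cost is proportional to the number $p$ of orthants met by the solution set.

Regularity depends on the matrix alone, while $p$ also depends on the right-hand side. Jansson and Rohn [6] use this freedom in their regularity test, where the right-hand side is chosen heuristically to keep $p$ small. That test underlies a method of Rump [12] for recognizing P-matrices, and a method of Hartman and Hladík [4] for computing the radius of regularity.

How small can $p$ be made by the *best* right-hand side? Since checking regularity is NP-hard [10], one expects bad examples. But hardness gives no unconditional bound on $p$. It also leaves open whether the bad examples disappear when the matrix is far from singular.

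To state the question precisely, let $[A]=[A^c-\Delta,A^c+\Delta]$, and let $p([A],b)$ be the number of closed orthants met by the solution set of $[A]x=b$. The radius of regularity is

$$r([A]):=\inf\{t\geqslant0\mid[A^c-t\Delta,A^c+t\Delta]\text{ contains a singular matrix}\},$$

so $[A]$ is regular if and only if $r([A])>1$. For $\kappa>1$ we put

$$P(n,\kappa):=\max_{r([A])\geqslant\kappa}\ \min_{b\in\mathbb R^n}\ p([A],b),$$

where $[A]$ ranges over $n\times n$ interval matrices. Interval right-hand sides only enlarge the solution set, so they need not be considered.

The closest earlier estimate known to us is

$$\frac1{\rho(|(A^c)^{-1}|\Delta)}\leqslant r([A])\leqslant\frac n{\rho(|(A^c)^{-1}|\Delta)}.\tag{1.1}$$

The left inequality is classical. The right one was proved by Rump [11] with an additional factor $3+2\sqrt2$, which Zhang [16, Corollary 4.2] removed. It easily implies $P(n,\kappa)=1$ for $\kappa>2n$. We know of no earlier study of $P(n,\kappa)$ for smaller $\kappa$. We prove, for $n\geqslant2$ and an absolute constant $C$:

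(a) $2^{n-2}\leqslant P(n,\kappa)\leqslant2^{n-1}$ for $1<\kappa\leqslant1+1/n$;

(b) $\log_2P(n,\kappa)\geqslant n-C\sqrt{\kappa n\log n}$ for $1<\kappa\leqslant n$;

(c) $\log_2P(n,\kappa)\leqslant Cn^{5/6}(\log n)^4\exp(80n/\kappa)$ for all $\kappa>1$.

By (b), no rule for choosing $b$ lowers the worst-case cost to $(2-\varepsilon)^n$, even on matrices whose radii can be multiplied by $n^{0.99}$ without loss of regularity. Together, (b) and (c) show that exponential growth ends at $\kappa$ of order $n/\log n$. The constants in (c) are large, and its content is asymptotic.

Throughout, $n\geqslant2$. Absolute values and inequalities are componentwise. Rows and columns of $A$ are written $A_{i.}$ and $A_{.j}$, and $A[J]$ is the principal submatrix with index set $J$. The spectral radius is $\rho$, the unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones. For regular $[A]$ we put $B:=(A^c)^{-1}$, and we call $[A]$ strongly regular if $\rho(|B|\Delta)<1$. By the theorem of Oettli and Prager [9], the solution set is

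$$\Sigma(b)=\{x\in\mathbb R^n\mid|A^cx-b|\leqslant\Delta|x|\}.\tag{1.2}$$

For $s\in\{-1,1\}^n$, its part in the orthant $\operatorname{diag}(s)x\geqslant0$ is denoted by $\Sigma(b,s)$. The letters $C,C_1,C_2,\dots$ denote absolute constants, and $\log$ is the natural logarithm.

Section 2 proves (a) and (b). Section 3 bounds the inverses of all matrices in $[A]$ simultaneously and deduces an estimate for cycle products. Section 4 turns this into a bound for a spectral radius, from which (c) is derived in Section 5. Section 6 makes the choice of the right-hand side algorithmic, and Section 7 concludes.

## 2. LOWER BOUNDS

We begin with the two ends of the range of $\kappa$, which are elementary.

THEOREM 2.1.

(i) *If $[A]$ is regular and $b\neq0$, then $p([A],b)\leqslant2^{n-1}$.*

(ii) *If $A^c=I$ and $\Delta=\mathbf 1\mathbf 1^T/(n+1)$, then $[A]$ is strongly regular, $r([A])\geqslant1+1/n$, and $p([A],b)\geqslant2^{n-2}$ for every $b$.*

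(iii) *If $r([A])>2n$, then $p([A],b)=1$ for some $b$.*

Proof. (i): Suppose that $x\in\Sigma(b,s)$ and $x'\in\Sigma(b,-s)$. Then

$$|A^c(x-x')|\leqslant\Delta(|x|+|x'|)=\Delta|x-x'|,$$

so $x-x'\in\Sigma(0)=\{0\}$. Hence $x=x'=0$ and $b=0$, a contradiction. Thus at most one of any two opposite orthants is met.

(ii): The first two claims follow from $\rho(\Delta)=n/(n+1)$ and (1.1). Let $t=|b_k|=\|b\|_\infty$. At least a quarter of all sign vectors satisfy both $s_kb_k=t$ and $\sum_{i\ne k}s_ib_i\geqslant0$. For such an $s$, the point $x=b+ts$ lies in the orthant of $s$, and

$$\Delta|x|=\frac{s^Tb+nt}{n+1}\,\mathbf 1\geqslant t\mathbf 1=|x-b|.$$

(iii): By (1.1) there are $\lambda<1/2$ and $w>0$ with $|B|\Delta w\leqslant\lambda w$. Take $b=A^cw$ and $x\in\Sigma(b)$, and put $t=\max_i|x_i-w_i|/w_i$. Then $|x-w|\leqslant|B|\Delta|x|\leqslant\lambda(1+t)w$. Hence $t<1$ and $x>0$. ■

The matrix in (ii) is almost singular. The next construction works far from singularity. Its core is a cyclic bidiagonal matrix, of the kind used by Rump [11] to show that the factor $n$ in (1.1) is needed. We show that such a cycle can amplify every right-hand side. The remaining variables are attached so that the amplified solution controls their signs.

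THEOREM 2.2. *Let $\kappa>1$, $L:=\lceil\kappa\log_2(10\kappa^4n)\rceil$, and $\ell:=2L+2$. There is an $n\times n$ interval matrix with at most $3n$ nonzero entries such that $r([A])\geqslant\kappa$ and*

$$\log_2p([A],b)\geqslant n-2\sqrt{n\ell}-2\qquad\text{for every }b\in\mathbb R^n.\tag{2.1}$$

Proof. We may assume $n>4\ell$, since otherwise the bound is negative. Put

$$m:=\lceil\sqrt{n/\ell}\,\rceil,\qquad N:=m\ell<n,\qquad\gamma:=1/(\kappa^2n).$$

The unknowns are $u_1,\dots,u_N$ and $y_1,\dots,y_{n-N}$. We call the indices $\ell,2\ell,\dots,m\ell$ hubs. Assign to each $j\leqslant n-N$ a hub $\nu(j)$, as evenly as possible. With $u_0:=-u_N$, the system is

$$\begin{aligned}u_i-a_iu_{i-1}+\sum_{j:\,\nu(j)=i}c_jy_j&=b_i,&&i=1,\dots,N,\\ y_j-\eta_ju_{\nu(j)}&=b_{N+j},&&j=1,\dots,n-N,\end{aligned}\tag{2.2}$$

where $a_i\in[1-1/\kappa,1+1/\kappa]$, $c_j\in[-\gamma,\gamma]$, and $\eta_j\in[-1,1]$.

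Elimination of the $y_j$ shows that the determinant is

$$\prod_{i=1}^N\Big(1+\sum_{j:\,\nu(j)=i}c_j\eta_j\Big)+\prod_{i=1}^Na_i.$$

If the radii are multiplied by a number less than $\kappa$, all factors in both products remain positive. Hence $r([A])\geqslant\kappa$.

For $b=0$ all orthants are met, so let $b\ne0$. Choose $j^*$ such that $\mu:=|b_{N+j^*}|$ is maximal. Set $\eta_{j^*}=0$, and $c_j=0$ for $j\ne j^*$. Then $y_{j^*}=b_{N+j^*}$, and the first $N$ equations take the form

$$u_i=a_iu_{i-1}+f_i.\tag{2.3}$$

For one of the choices $c_{j^*}=\pm\gamma$, the number $\varphi:=\|f\|_\infty$ is positive and at least $\gamma\mu$. We fix this choice.

Extend (2.3) to all integers by $a_{i+N}=a_i$, $u_{i+N}=-u_i$, and $f_{i+N}=-f_i$. Shift the indices so that $|f_0|=\varphi$. Now take

$$a_{-L}=\dots=a_{-1}=1-\frac1\kappa,\qquad a_2=\dots=a_{L+1}=1+\frac1\kappa,$$

and $a_i=1$ for $L+2\leqslant i\leqslant N-L-1$. Only $a_0$ and $a_1$ remain to be chosen. Put $G:=(1+1/\kappa)^L$, so that $G\geqslant2^{L/\kappa}\geqslant10\kappa^4n$. Applying (2.3) $N$ times gives

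$$\Big(1+\prod_{i=1}^Na_i\Big)u_{L+1}=\sum_{k=L+2-N}^{L+1}f_k\,a_{k+1}\cdots a_{L+1}=\alpha+Ga_1(f_0+a_0\alpha'),\tag{2.4}$$

where $\alpha$ and $\alpha'$ depend on neither $a_0$ nor $a_1$.

With $a^\pm:=1\pm1/\kappa$ we have

$$a^+(f_0+a^-\alpha')-a^-(f_0+a^+\alpha')=2f_0/\kappa,\qquad a^++a^-=2.$$

So one of the choices $a_0=a^\pm$ gives $|f_0+a_0\alpha'|\geqslant\varphi/\kappa$. One of the choices $a_1=a^\pm$ then makes (2.4) at least $G\varphi/\kappa^2$ in modulus. Since $\prod a_i\leqslant4$, it follows that

$$|u_{L+1}|\geqslant G\varphi/(5\kappa^2)\geqslant2\kappa^2n\varphi.$$

By (2.3),

$$|u_i|\geqslant(2\kappa^2n-N)\varphi>\kappa^2n\varphi\geqslant\mu\qquad\text{for }L+1\leqslant i\leqslant N-L-1.$$

The other residues $-L,\dots,L$ contain at most one hub.

Suppose that $j\ne j^*$ and that $\nu(j)$ is not this exceptional hub. Then $y_j=b_{N+j}+\eta_ju_{\nu(j)}$ can be made positive or negative by taking $\eta_j=\pm1$. No other unknown changes, because $c_j=0$. Each hub carries at most $n/m-\ell+1$ indices $j$. Hence at least

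$$n-(m-1)\ell-n/m-2\geqslant n-2\sqrt{n\ell}-2$$

signs can be prescribed independently. ■

For $\kappa\leqslant n$ we have $\ell=O(\kappa\log n)$, and (b) follows.

## 3. SIMULTANEOUS BOUNDS FOR THE INVERSES

The construction above needs an amplification polynomial in $n$, while the gain $G$ of the cycle is at most $\exp(n/\kappa)$. We now show that, after a diagonal scaling, a bound $\exp(O(n/\kappa))$ holds for every interval matrix with $r([A])\geqslant\kappa$ and $6\leqslant\kappa\leqslant n$.

The proof uses Gurvits's induction for stable polynomials [3]. Closely related inequalities and saddle point arguments are due to Nikolov and Singh [8] and to Anari and Oveis Gharan [1]. A polynomial is *stable* if it does not vanish when all variables have positive imaginary parts. Fixing a variable at a real value, or differentiating in a nonnegative direction, turns a stable polynomial into a stable one or into zero (see [15]).

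THEOREM 3.1. *Let $Y_1,\dots,Y_N$ be nonempty compact sets of real row vectors of length $N$, and let $\mathcal T$ be the set of matrices with $T_{i.}\in Y_i$ for all $i$. Let $0<t_i\leqslant1/2$ and $\tau:=\sum t_i$. Suppose that $\det(I+\Lambda T)>0$ for all $T\in\mathcal T$ and all diagonal $\Lambda$ with $\Lambda_{ii}=\pm1/t_i$. Then there is a positive diagonal matrix $D$ such that, for every $T\in\mathcal T$, the matrix $\hat T:=DTD^{-1}$ satisfies*

$$\|\hat T\|_F\leqslant e^{\tau},\qquad\|(I+\hat T)^{-1}\|_2\leqslant2e^{9\tau}.\tag{3.1}$$

Proof. *Step 1: principal minors.* Put $t_J:=\prod_{i\in J}t_i$. The function

$$f(s):=\det\big(I+\operatorname{diag}(s_i/t_i)\,T\big)=\sum_J\frac{\det T[J]}{t_J}\prod_{i\in J}s_i$$

is positive on $\{-1,1\}^N$ and has mean $1$. Averaging it against $\prod_{i\in J}s_i$ and against $\prod_i(1\pm t_is_i)$ gives

$$|\det T[J]|\leqslant t_J,\qquad\det(I\pm T)\geqslant\prod_i(1-t_i)\geqslant e^{-2\tau}.\tag{3.2}$$

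*Step 2: a scaling for fixed data.* Let $G_i$ lie in the convex hull of $\{v^Tv\mid v\in Y_i\}$, and define

$$F_N(x,y):=\det\Big(\operatorname{diag}(x)+\sum_iy_iG_i\Big),\qquad F_{k-1}:=\Big(\frac{\partial F_k}{\partial x_k}+\frac1{t_k}\frac{\partial F_k}{\partial y_k}\Big)\Big|_{x_k=y_k=0}.$$

The polynomial $F_N$ is stable, since a complex symmetric matrix with positive definite imaginary part is nonsingular. Its coefficients are nonnegative by the Cauchy–Binet formula. Hence each $F_k$ has nonnegative coefficients, is affine in each $x_i$, contains the monomial $x_1\cdots x_k$, and is stable.

The coefficient of $\prod_{i\notin J}x_i\prod_{i\in J}y_i$ in $F_N$ is linear in each $G_i$ with $i\in J$. It equals $(\det T[J])^2$ when $G_i=T_{i.}^TT_{i.}$. By (3.2) it is therefore at most $t_J^2$. Consequently

$$F_0\leqslant\sum_Jt_J=\prod_i(1+t_i).$$

Write $\operatorname{cap}F_k:=\inf_{z>0}F_k(z,z)/(z_1\cdots z_k)$. We claim that

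$$\operatorname{cap}F_k\leqslant e^{t_k}\operatorname{cap}F_{k-1}.\tag{3.3}$$

Fix $x_i=y_i=z_i>0$ for $i<k$. What remains of $F_k$ is a stable polynomial $q(x,y)=q_0(y)+xq_1(y)$ with $q_1(0)>0$. With $t=t_k$, it suffices to prove

$$\inf_{z>0}q(z,z)/z\leqslant e^t\big(q_1(0)+q_0'(0)/t\big).\tag{3.4}$$

If $q_0(0)=0$, let $z\to0$. Otherwise put $\lambda:=q_0'(0)/q_0(0)$. Stability gives $\operatorname{Im}(q_0(y)/q_1(y))\geqslant0$ for small $y$ in the upper half plane. Thus $(q_0/q_1)'(0)\geqslant0$, that is, $q_1'(0)/q_1(0)\leqslant\lambda$. All zeros of $q_0$ and $q_1$ are real and negative, so $q_i(y)\leqslant q_i(0)e^{\lambda y}$ for $y\geqslant0$ and $i=0,1$. Now (3.4) follows by taking $z=t/\lambda$, or $z\to\infty$ if $\lambda=0$.

From (3.3) we obtain

$$\operatorname{cap}F_N\leqslant e^\tau\prod_i(1+t_i)<e^{2\tau}.$$

*Step 3: one scaling for all data.* The continuous function $\log F_N(z,z)-\sum\log z_i$ is convex in $(\log z_i)_i$ and concave in $(G_i)_i$. The latter variable ranges over a compact convex set. By the minimax theorem [14], there is a single $z>0$ with $F_N(z,z)\leqslant e^{2\tau}\prod z_i$ for all choices of the $G_i$. Take $D=\operatorname{diag}(z)^{1/2}$ and $G_i=T_{i.}^TT_{i.}$. Then the singular values $\sigma_1\geqslant\dots\geqslant\sigma_N$ of $\hat T$ satisfy

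$$\prod_k(1+\sigma_k^2)=\det(I+\hat T^T\hat T)\leqslant e^{2\tau}.\tag{3.5}$$

This gives the first inequality in (3.1).

*Step 4: the inverse.* By Weyl's inequality for products, the singular values of $\hat T^2$ with indices $2k-1$ and $2k$ are at most $\sigma_k^2$. By (3.5), the product of the $N-1$ largest singular values of $I-\hat T^2$ is therefore at most $e^{4\tau}$. By (3.2), $\det(I-\hat T^2)\geqslant e^{-4\tau}$. Hence $\|(I-\hat T^2)^{-1}\|_2\leqslant e^{8\tau}$. Finally,

$$(I+\hat T)^{-1}=(I-\hat T)(I-\hat T^2)^{-1},\qquad\|I-\hat T\|_2\leqslant2e^\tau.\qquad■$$

For example, let $r([A])\geqslant\kappa\geqslant4$, $\mathcal T=\{XB\mid|X|\leqslant\Delta\}$, and $t_i=2/\kappa$. The theorem gives one $D$ with $\|DA^cA^{-1}D^{-1}\|_2\leqslant2\exp(18n/\kappa)$ for all $A\in[A]$. We need a finer, entrywise consequence.

We introduce $2n$ nodes, one for each row and one for each column. To each node $\alpha$ we attach two sets $U_\alpha,V_\alpha\subseteq\mathbb R^n$:

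$$\begin{aligned}\alpha=\text{row }i:&\qquad U_\alpha=\{e_i\},&&V_\alpha=\{v\mid|v|^T\leqslant\Delta_{i.}\},\\ \alpha=\text{column }j:&\qquad U_\alpha=\{u\mid|u|\leqslant\Delta_{.j}\},&&V_\alpha=\{e_j\}.\end{aligned}$$

The matrices $uv^T$ with $u\in U_\alpha$ and $v\in V_\alpha$ are the admissible perturbations of that row or column. For regular $[A]$, define the $2n\times2n$ matrix $W$ by

$$W_{\alpha\beta}:=\max\{|v^TA^{-1}u|\mid v\in V_\alpha,\ u\in U_\beta,\ A\in[A]\}.\tag{3.6}$$

Cycle products formed from $B$ are the main tool in [11]. The new difficulty here is that the entries of $W$ may be attained at different matrices $A$.

THEOREM 3.2. *Let $6\leqslant\kappa\leqslant n$, $r([A])\geqslant\kappa$, and $K:=\exp(40n/\kappa)$. For distinct nodes $\alpha_1,\dots,\alpha_m$, with $\alpha_{m+1}:=\alpha_1$,*

$$\prod_{k=1}^mW_{\alpha_k\alpha_{k+1}}\leqslant\Big(\frac{K\sqrt m}n\Big)^m.$$

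Proof. Choose $v_k\in V_{\alpha_k}$, $u_{k+1}\in U_{\alpha_{k+1}}$, and $A_k\in[A]$ attaining the $k$th factor, with indices modulo $m$. Let $U$ and $V$ have the columns $u_k$ and $v_k$. Since the nodes are distinct, $|U||V|^T\leqslant2\Delta$. Put $\theta:=\kappa/(12m)$ and

$$T(X):=\begin{pmatrix}X\\ \theta V^T\end{pmatrix}B\begin{pmatrix}I&U\end{pmatrix},\qquad|X|\leqslant\Delta.$$

Let $\mathcal T$ consist of these matrices, together with those obtained by replacing some of the last $m$ rows by zero. Its rows vary independently.

Take $t_i=3/\kappa$ for the first $n$ rows and $t_i=1/(2m)$ for the others, so that $\tau=3n/\kappa+1/2$. If $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ is diagonal with $|\Lambda_{ii}|\leqslant1/t_i$, then

$$\det(I+\Lambda T(X))=\frac{\det(A^c+\Lambda_1X+\theta U\Lambda_2V^T)}{\det A^c}>0,$$

because $|\Lambda_1X+\theta U\Lambda_2V^T|\leqslant\frac23\kappa\Delta$. Thus Theorem 3.1 applies and yields a matrix $D$.

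Row $n+k$ of $DT(X)D^{-1}$ does not depend on $X$. Let $\lambda_k$ be its Euclidean norm. Then $\sum\lambda_k^2\leqslant e^{2\tau}$, so $\prod\lambda_k\leqslant(e^\tau/\sqrt m)^m$.

Let $T_0(X)\in\mathcal T$ be $T(X)$ with all of its last $m$ rows set to zero. The last $m$ columns of $(I+T_0(X))^{-1}$ are

$$\begin{pmatrix}-(I+XB)^{-1}XBU\\ I\end{pmatrix}.$$

Hence the lower right block of $T(X)(I+T_0(X))^{-1}$ is $\theta V^T(A^c+X)^{-1}U$. Taking $X=A_k-A^c$ and using (3.1), we obtain

$$\theta\,\frac{\delta_k}{\delta_{k+1}}\,W_{\alpha_k\alpha_{k+1}}\leqslant2e^{9\tau}\lambda_k,$$

where $\delta_1,\dots,\delta_m$ are the last diagonal entries of $D$. They cancel in the product over $k$. The geometric mean of the factors $W_{\alpha_k\alpha_{k+1}}$ is therefore at most

$$\frac{2e^{10\tau}}{\theta\sqrt m}=24e^5\,\frac n\kappa\,e^{30n/\kappa}\,\frac{\sqrt m}n\leqslant\frac{K\sqrt m}n.\qquad■$$

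## 4. FROM CYCLES TO THE SPECTRAL RADIUS

Theorem 3.2 loses a factor $\sqrt m$ on cycles of length $m$. This loss is harmless, because a Markov chain on a digraph without short cycles has small entropy.

In this section cycles are directed and simple, and loops have length one. We write $H$ for Shannon entropy. The ordering in the next proof comes from the ball-growing technique for feedback arc sets; see [2, 13].

LEMMA 4.1. *Let $N\geqslant2$, and let $a,b$ be random elements of $\{1,\dots,N\}$ with the same distribution $\pi$. Suppose that the digraph of pairs $(a,b)$ of positive probability has no cycle of length less than $g$, where $g\geqslant1$. Then*

$$H(b\mid a)\leqslant\log\big(C_1N(\log N)^2/g\big).$$

Proof. The digraph contains a cycle, so $g\leqslant N$. Since $H(b\mid a)\leqslant\log N$, we may assume $g\geqslant8\log(2N)$. Put $k:=\lceil g/4\rceil$, so that $2k<g$, and

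$$\lambda:=(2N)^{1/k}-1\leqslant8\log(2N)/g.$$

For a set $S$ of nodes put $\operatorname{vol}S:=\pi(S)+|S|/N$. For nonempty $S$, this lies between $1/N$ and $2$.

We order the nodes recursively. Given $S$ with $|S|\geqslant2$, pick $v\in S$. In the digraph induced on $S$, the out-ball and the in-ball of radius $k$ about $v$ share only $v$. So one of them has at most $(|S|+1)/2\leqslant3|S|/4$ nodes.

Suppose that it is the out-ball, and let $O_j$ be the out-ball of radius $j$. For some $j<k$ we have $\operatorname{vol}O_{j+1}\leqslant(1+\lambda)\operatorname{vol}O_j$. The arcs from $O_j$ to $S\setminus O_j$ end in $O_{j+1}\setminus O_j$, so their total probability is at most $\lambda\operatorname{vol}O_j$. Place $O_j$ after $S\setminus O_j$, and order both parts recursively. An in-ball is treated symmetrically and placed first.

Each node belongs to at most $\log_{4/3}N$ of the balls that are cut off. Hence, after renumbering the nodes in the resulting order,

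$$\Pr(b<a)\leqslant\eta:=2\lambda\log_{4/3}N.$$

Since $\mathbb E(b-a)=0$, it follows that $\mathbb E|b-a|\leqslant2\eta N$. A nonnegative integer variable with mean $\mu$ has entropy at most $1+\log(1+\mu)$, by comparison with the geometric distribution. Therefore

$$H(b\mid a)\leqslant H(b-a)\leqslant\log2+1+\log(1+2\eta N).$$

As $g\leqslant N$, this proves the claim. ■

THEOREM 4.2. *Let $M$ be a nonnegative $N\times N$ matrix, $N\geqslant2$, and let $\theta>0$. Suppose that, for every $m$, the product of the entries along each cycle of length $m$ is at most $(\theta m)^m$. Then*

$$\rho(M)\leqslant C_2\,\theta N(\log N)^3.$$

Proof. Assume $\rho:=\rho(M)>0$. Take an irreducible principal submatrix with spectral radius $\rho$, and its left and right Perron vectors $x,y$, normalized by $x^Ty=1$. Give the pair $(a,b)$ the probability $f_{ab}:=x_aM_{ab}y_b/\rho$. Both marginals equal $(x_ay_a)_a$. The conditional probability of $b$ given $a$ is $M_{ab}y_b/(\rho y_a)$, so

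$$\log\rho=\mathbb E\log M_{ab}+H(b\mid a).\tag{4.1}$$

Decompose the circulation $f$ by repeatedly subtracting the largest possible multiple of a *shortest* cycle in its support. This represents $(a,b)$ as a uniformly chosen arc of a random cycle. Let $k$ be the integer for which the length of that cycle lies in $[2^k,2^{k+1})$.

Condition on $k$. The two marginals are still equal. The support has no cycle shorter than $2^k$, because no such cycle was left when the first cycle of this class was subtracted. By the hypothesis, the conditional mean of $\log M_{ab}$ is at most $\log(2^{k+1}\theta)$. By Lemma 4.1, the conditional entropy of $b$ given $a$ is at most $\log(C_1N(\log N)^2/2^k)$.

Finally, $H(b\mid a)\leqslant H(k)+H(b\mid a,k)$, and $k$ takes at most $1+\log_2N$ values. So (4.1) gives

$$\rho\leqslant2C_1\theta N(\log N)^2(1+\log_2N).\qquad■$$

COROLLARY 4.3. *Under the assumptions of Theorem 3.2, there is a positive vector $\omega\in\mathbb R^{2n}$ with*

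$$\Big(\sum_\beta W_{\alpha\beta}^2\,\omega_\beta^2\Big)^{1/2}\leqslant\frac{K_1}{\sqrt n}\,\omega_\alpha\qquad\text{for all nodes }\alpha,\tag{4.2}$$

*where $K_1:=C_3K(\log n)^{3/2}\geqslant1$.*

Proof. Apply Theorem 4.2 to $M=(W_{\alpha\beta}^2)$ with $\theta=K^2/n^2$. For a suitable $C_3$, this gives $\rho(M)<\lambda:=K_1^2/n$. Take for $\omega_\alpha^2$ the components of $(\lambda I-M)^{-1}\mathbf 1$. ■

## 5. THE UPPER BOUND

We shall take $b=\operatorname{diag}(w)\xi$, where $w>0$ is a weight vector and $\xi$ is a standard normal vector. In the next two lemmas we assume $6\leqslant\kappa\leqslant n$ and $r([A])\geqslant\kappa$.

For $w\geqslant0$ put

$$d(w)_j:=\Big(\sum_iB_{ji}^2w_i^2\Big)^{1/2}.$$

This is the standard deviation of the $j$th component of the midpoint solution $Bb$. Let $Q_{ij}:=W_{\text{row }i,\,\text{column }j}$. By (3.6),

$$\Delta|A^{-1}u|\leqslant Q_{.j}\qquad\text{for all }A\in[A]\text{ and }|u|\leqslant\Delta_{.j}.\tag{5.1}$$

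Define $\Psi(w):=(\Delta+Q)\,d(w)$. On the nonnegative orthant, the maps $d$ and $\Psi$ are monotone, subadditive, and positively homogeneous.

LEMMA 5.1. *If $|Bb|\leqslant h\,d(w)$, then $\Delta|x|\leqslant h\Psi(w)$ for all $x\in\Sigma(b)$.*

Proof. Let $x=A^{-1}b$ with $A=A^c+X\in[A]$. From $A^{-1}=B-A^{-1}XB$ we obtain

$$x=Bb-\sum_j(Bb)_j\,A^{-1}X_{.j}.$$

By (5.1), $\Delta|x|\leqslant(\Delta+Q)|Bb|$. ■

LEMMA 5.2. *There is a vector $w^*>0$ with $\Psi(w^*)\leqslant\varepsilon_0w^*$, where $\varepsilon_0:=4K_1^3n^{-1/4}$.*

Proof. Let $w$ and $w'$ be the row part and the column part of $\omega$ in (4.2). We have

$$|B_{ji}|\leqslant W_{\text{column }j,\,\text{row }i},\qquad(\Delta|B|)_{ik}\leqslant W_{\text{row }i,\,\text{row }k}.$$

So (4.2) and the Cauchy–Schwarz inequality give

$$d(w)\leqslant K_1n^{-1/2}w',\qquad Qw'\leqslant K_1w,\qquad\Delta|B|w\leqslant K_1w.$$

Put $z:=\Delta d(w)$. Since $d(w)\leqslant|B|w$, it follows that

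$$z\leqslant K_1w,\qquad Qd(z)\leqslant K_1Qd(w),\qquad Qd(w)\leqslant K_1^2n^{-1/2}w.\tag{5.2}$$

For a uniformly random sign vector $s$, Khintchine's inequality and (5.1) yield

$$\Delta d(\Delta_{.j})\leqslant\sqrt3\;\mathbb E\,\Delta|B\operatorname{diag}(s)\Delta_{.j}|\leqslant\sqrt3\,Q_{.j}.$$

Because $z=\sum_jd(w)_j\Delta_{.j}$, subadditivity gives

$$\Delta d(z)\leqslant\sqrt3\,Qd(w).\tag{5.3}$$

Now let $w^*:=w+n^{1/4}z$. By (5.2) and (5.3),

$$\Psi(w^*)\leqslant z+\big(1+n^{1/4}(\sqrt3+K_1)\big)Qd(w)\leqslant z+\varepsilon_0w\leqslant\varepsilon_0w^*.\qquad■$$

These lemmas confine $\Sigma(b)$ to a small parallelepiped in random position. To count the orthants that it meets, we use a known property of convex sets from the theory of lopsided sets [7], and include its short proof.

LEMMA 5.3. *Let $Z$ be a nonsingular $n\times n$ matrix, $\varepsilon>0$, and $\xi$ a standard normal vector. The expected number of orthants met by $Z(\xi+[-\varepsilon,\varepsilon]^n)$ is at most $\exp(5\varepsilon^{2/3}n)$.*

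Proof. We first show that a convex set $\Omega$ meets at most as many orthants as coordinate subspaces $\{x\mid x_J=0\}$, where $J\subseteq\{1,\dots,n\}$. Let $\Omega'$ and $\Omega''$ be the projections of $\Omega$ and of $\Omega\cap\{x_n=0\}$ to the first $n-1$ coordinates. If $\Omega$ meets one of the orthants $(s',\pm1)$, then $\Omega'$ meets the orthant $s'$. If it meets both, then by convexity $\Omega''$ also meets $s'$. The coordinate subspaces met by $\Omega'$ and by $\Omega''$ correspond to those met by $\Omega$ with $n\notin J$ and with $n\in J$, respectively. The claim follows by induction on $n$.

Now let $\Omega=Z(\xi+[-\varepsilon,\varepsilon]^n)$ and $|J|=k\geqslant1$. If $\Omega$ meets $\{x_J=0\}$, then $\xi$ lies within Euclidean distance $\varepsilon\sqrt n$ of a fixed subspace of codimension $k$. Bounding the $k$-dimensional normal density by its maximum, we see that this has probability at most

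$$\frac{(\varepsilon^2n/2)^{k/2}}{\Gamma(k/2+1)}\leqslant\Big(\frac{e\varepsilon^2n}k\Big)^{k/2}.$$

There are at most $(en/k)^k$ such sets $J$. With $\lambda:=e\varepsilon^{2/3}n$, the expectation is therefore at most

$$1+\sum_{k\geqslant1}\Big(\frac\lambda k\Big)^{3k/2}\leqslant\Big(\sum_{k\geqslant0}\frac{\lambda^k}{k!}\Big)^{3/2}=e^{3\lambda/2}\leqslant\exp(5\varepsilon^{2/3}n).\qquad■$$

THEOREM 5.4. *For all $n\geqslant2$ and $\kappa>1$,*

$$\log_2P(n,\kappa)\leqslant Cn^{5/6}(\log n)^4\exp(80n/\kappa).$$

Proof. If $n<6$ or $\kappa<6$, the claim follows from $P(n,\kappa)\leqslant2^n$. The case $\kappa>n$ follows from the case $\kappa=n$ after enlarging $C$. So let $6\leqslant\kappa\leqslant n$ and $r([A])\geqslant\kappa$.

Put $h:=\sqrt{2\log(4n)}$. For any $w>0$ and $b=\operatorname{diag}(w)\xi$, the normal tail bound gives

$$\Pr\big(|Bb|\leqslant h\,d(w)\big)\geqslant1-2ne^{-h^2/2}=\tfrac12.\tag{5.4}$$

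Take $w=w^*$ and $\varepsilon=h\varepsilon_0$. On the event in (5.4), equation (1.2) and Lemmas 5.1 and 5.2 give

$$\Sigma(b)\subseteq B\operatorname{diag}(w^*)\big(\xi+[-\varepsilon,\varepsilon]^n\big).$$

By Lemma 5.3, the conditional expectation of $p([A],b)$ is at most $2\exp(5\varepsilon^{2/3}n)$. It remains to note that

$$\varepsilon^{2/3}n=O\big(K^2n^{5/6}(\log n)^{10/3}\big),\qquad K^2=\exp(80n/\kappa).\qquad■$$

Since $5/6+0.08<11/12$, Theorems 2.2 and 5.4 locate the threshold.

COROLLARY 5.5. *There is an absolute constant $c>0$ such that, for all sufficiently large $n$,*

$$\begin{aligned}P(n,\kappa)&\geqslant2^{n/2}&&\text{if }1<\kappa\leqslant cn/\log n,\\ P(n,\kappa)&\leqslant2^{n^{11/12}}&&\text{if }\kappa\geqslant1000\,n/\log n.\end{aligned}$$

*Moreover, $P(n,\kappa)=2^{n-o(n)}$ if $\kappa>1$ and $\kappa=o(n/\log n)$.*

The upper bound reaches beyond strongly regular matrices. Consider the cycle in (2.2) with $N=n$ and without the variables $y_j$. It has $r([A])\geqslant\kappa$. All entries of $B$ equal $\pm1/2$, so $\rho(|B|\Delta)=n/(2\kappa)$, which tends to infinity for $\kappa=1000\,n/\log n$. In the other direction, Theorem 2.1(ii) shows that strong regularity alone does not prevent exponential growth.

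## 6. THE METHOD

The vector $w^*$ depends on the maxima (3.6), which we do not want to compute. Instead, the search itself can report which weight is too small. We assume exact arithmetic and access to normal random numbers, and we count linear programs. GRAPH SEARCH is the algorithm of [5, Section 4]. It processes each orthant at most once, and only orthants with $\Sigma(b,s)\ne\emptyset$.

Algorithm WEIGHTED SEARCH

Input: $[A]$ with nonsingular $A^c$.

1. Set $\varepsilon:=n^{-1/8}$, $h:=\sqrt{2\log(4n)}$, and $w:=\mathbf 1$.
2. Draw standard normal vectors $\xi$ until $b:=\operatorname{diag}(w)\xi$ satisfies $|Bb|\leqslant h\,d(w)$.
3. Run GRAPH SEARCH on $[A]x=b$. In each orthant $s$ that it processes, also solve the linear programs
$$\mu_i:=\max\{\Delta_{i.}\operatorname{diag}(s)x\mid x\in\Sigma(b,s)\},\qquad i=1,\dots,n.$$
As soon as some $\mu_i>\varepsilon w_i$ is found, double this $w_i$, abandon the search, and return to step 2.
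4. Return the answer of GRAPH SEARCH.

Any answer returned is correct, by [5, Theorem 4.1]. To guarantee termination on arbitrary input, one can run an ordinary GRAPH SEARCH alongside.

THEOREM 6.1. *Let $n$ be sufficiently large. Let $[A]$ have rational endpoints of total binary length $\mathcal L$, and suppose that $r([A])\geqslant1000\,n/\log n$. Then* WEIGHTED SEARCH *proves the regularity of $[A]$ with probability one. The expected number of linear programs solved is at most $\mathcal L^{O(1)}\exp(5n^{11/12})$.*

Proof. Take $\kappa=1000\,n/\log n$. For large $n$ we have $6\leqslant\kappa\leqslant n$. Also $\varepsilon_0=O(n^{-0.13}(\log n)^{9/2})$, so $4h\varepsilon_0\leqslant\varepsilon$.

We first replace $w^*$ by a vector whose components have bounded ratios. Put

$$R:=1+\|\Psi(\mathbf 1)\|_\infty/\varepsilon_0.$$

The determinant is affine in each entry and has constant sign on $[A]$, so its modulus is smallest at a vertex of $[A]$. By Cramer's rule, the entries of all inverses, and hence those of $Q$, are at most $\exp(\mathcal L^{O(1)})$ in modulus. Since $\varepsilon_0\geqslant n^{-1/4}$, it follows that $\log R\leqslant\mathcal L^{O(1)}$.

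Number the rows so that $w_1^*\leqslant\dots\leqslant w_n^*$, and define

$$\hat w_1:=1,\qquad\hat w_{i+1}/\hat w_i:=\min\{R,\ w^*_{i+1}/w^*_i\}.$$

For any $i$ and $j$, either $\hat w_j/\hat w_i\leqslant w_j^*/w_i^*$ or $\hat w_j/\hat w_i\leqslant1/R$. Hence, for each $i$,

$$\hat w\leqslant\frac{\hat w_i}{w_i^*}\,w^*+\frac{\hat w_i}R\,\mathbf 1.$$

Applying $\Psi$ and taking the $i$th component gives $\Psi(\hat w)\leqslant2\varepsilon_0\hat w$. Moreover, $\mathbf 1\leqslant\hat w\leqslant R^n\mathbf 1$.

The inequality $w\leqslant\hat w$ holds throughout the algorithm. It holds initially, and if $w_i$ is about to be doubled, Lemma 5.1 gives

$$\varepsilon w_i<\mu_i\leqslant h\Psi(w)_i\leqslant2h\varepsilon_0\hat w_i\leqslant\varepsilon\hat w_i/2.$$

Therefore at most $1+n^2\log_2R$ searches are started, and the last one runs to completion.

In each search, every processed orthant except possibly the last satisfies

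$$\emptyset\ne\Sigma(b,s)\subseteq B\operatorname{diag}(w)\big(\xi+[-\varepsilon,\varepsilon]^n\big).$$

By (5.4) and Lemma 5.3, the expected number of processed orthants, conditional on the earlier searches, is at most $1+2\exp(5n^{11/12})$. Each orthant costs at most $3n$ linear programs. ■

## 7. CONCLUSIONS

In the worst case, the choice of the right-hand side does not improve the base $2$ in the cost of the orthant search. This remains true under any lower bound of size $o(n/\log n)$ on the radius of regularity. Once the radius exceeds a suitable constant multiple of $n/\log n$, a weighted random right-hand side makes the search subexponential for every matrix.

We have determined the threshold only up to a constant factor. We also have no matching lower bound above it. In particular, it remains open for which $\kappa$ between $n/\log n$ and $2n$ the quantity $P(n,\kappa)$ is polynomial in $n$.
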